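# Distributionally Robust Expected Residual Minimization for Strongly Monotone Linear Complementarity Problems: Solutions Are Easier to Approximate than Values Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust expected residual minimization (DRERM) minimizes the worst-case expectation of the regularized gap function of a stochastic variational inequality. We ask how good a solution of this model can be computed in polynomial time. We treat linear complementarity problems whose data are affine in a random vector with known mean, bounded covariance and unrestricted support. The mean problem is assumed strongly monotone, with the regularization parameter in the range that makes its gap function convex.

In this setting the optimal value cannot be estimated within a factor below 2 unless P = NP, and the solution of the known semidefinite model can lose a factor arbitrarily close to 2. Nevertheless, we compute a solution within the factor 8/5. When the scaled mean matrix is well conditioned, multiplying the covariance in the semidefinite model by $2-\sqrt2$ gives the factor $(3+2\sqrt2)/4\approx1.457$. We prove that this factor is optimal for that class unless P = NP. Over general polyhedra, no constant factor is possible unless P = NP.

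**AMS classification:** 90C33; 90C15; 90C60; 68Q17

## 1. Introduction

Let $S\subset\mathbb R^n$ be closed and convex, and let $\xi\in\mathbb R^m$ be a random vector. The stochastic variational inequality problem asks for $x^*\in S$ such that, almost surely,
$$\langle F(x^*,\xi),x-x^*\rangle\ge0\quad\forall x\in S.\tag{1}$$
When $S=\mathbb R^n_+$ and $F$ is affine in $x$, this is the stochastic linear complementarity problem (SLCP).

A single point rarely satisfies (1) for all realizations. The expected value (EV) model [12] therefore replaces $F$ by its mean. Expected residual minimization (ERM), due to Chen and Fukushima [7], minimizes the mean of a merit function instead. A standard choice is the regularized gap function [11],
$$f_\alpha(x,\xi):=\max_{y\in S}\Big\{\langle F(x,\xi),x-y\rangle-\frac1{2\alpha}\|y-x\|^2\Big\},\qquad\alpha>0.\tag{2}$$

Zhu et al. [25] studied complementarity problems in which only moments of $\xi$ are known. For a moment ambiguity set $\mathscr P$, Hori, Yamakawa and Yamashita [15] then proposed
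$$\text{(DRERM)}\qquad\Psi^*:=\min_{x\in S}\Psi(x),\qquad\Psi(x):=2\alpha\sup_{P\in\mathscr P}\mathbb E_P[f_\alpha(x,\xi)].$$
The factor $2\alpha$ is our normalization. Their aim was to obtain a robust solution from a convex program without numerical integration, and they derived a nonlinear semidefinite program (NSDP) for this purpose.

Two difficulties remain. First, the NSDP is conservative but not exact. Lemma 2.2 of [15] uses one multiplier for all $\xi$, whereas the optimal multiplier in (2) depends on $\xi$. Example 1 below refutes the exactness stated in [15, Theorem 2.13].

Second, worst-case expectations of convex functions under moment constraints are NP-hard to compute in general [5, 14], and exact reformulations involve completely positive cones [17, 24]. A conservative model is usually judged by the tightness of its bound [4], and the guarantee for its solution is inherited from that bound. Such an argument cannot do better than the best estimate of the optimal value. For the SLCPs considered here, this limit is the factor 2 unless P = NP (Corollary 3.3).

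We show that the solution is not subject to this limit. Let
$$\rho_0:=\frac{3+2\sqrt2}{4}=1.4571\ldots$$
Our results hold under Assumption 1, which requires affine data, a known mean, a covariance bound, unrestricted support, and the convexity condition of [15] at the mean.

- For every such SLCP, a solution within the factor $8/5$ can be computed in polynomial time (Theorem 2.4 and Corollary 2.5).
- If the scaled mean matrix satisfies the conditioning bound (9), a convex mean–variance program achieves the factor $\rho_0$. This guarantee also holds over second-order and semidefinite cones (Theorem 2.3).
- Unless P = NP, no polynomial-time algorithm achieves a factor below $\rho_0$, even if the scaled mean matrix is the identity (Theorem 3.5). Thus $\rho_0$ is the exact threshold for SLCPs satisfying (9).
- Over general polyhedra, no constant factor is achievable unless P = NP (Proposition 3.6).

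The algorithms never find a worst-case distribution. Their analysis rescales any distribution that is bad for the computed point into distributions at least one of which is bad for a given competitor. Feige and Jozeph [10] studied separations in the opposite direction, where estimating the value is the easier task.

The hardness proof builds on several earlier ideas. Encoding a labeling problem in a linear subspace and testing it with the central limit theorem comes from [13, 6]. Labelings with publicly known marginals, repeated independently, come from two-prover zero-knowledge proofs [9]. The final pruning argument is from [1, 3, 20]. Related gap results for nonnegative vectors, without a prescribed covariance, appear in quantum complexity theory [2, 16]. The constant $\rho_0$ arises from a tensor construction in Section 3.3 that hides which of several candidate solutions is the good one.

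Section 2 derives the approximation models, Section 3 proves the lower bounds, and Section 4 states what remains open.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $|y|$ for the entrywise absolute value. The vector $z_+$ is the projection of $z$ onto the cone under consideration, which is the positive part in the case of the orthant. We put $z_-:=z_+-z$.

## 2. Reformulation and approximation of distributionally robust ERM

We first express the NSDP of [15] as a mean–variance problem. We then prove an inequality comparing any two feasible points, and derive both approximation models from it.

**Assumption 1.**

(i) $F(x,\xi)=M(\xi)x+q(\xi)$, where $M$ and $q$ are affine in $\xi$.

(ii) $\mathscr P$ consists of all distributions on $\mathbb R^m$ with mean $\mu_0$ and covariance at most $\Sigma\succeq O$ in the semidefinite order.

(iii) The matrix $\bar M:=\alpha M(\mu_0)$ satisfies $H:=\bar M+\bar M^\top-I\succeq O$.

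Part (ii) is the set of Delage and Ye [8] used in [15], with $\gamma_1=0$ and $\Sigma=\gamma_2\Sigma_0$. A singular $\Sigma$ reduces to a positive definite one by a rational change of variables. Since $f_\alpha$ is convex in $\xi$, adding independent centered noise cannot decrease its expectation. Hence the supremum is unchanged if the covariance must equal $\Sigma$. Part (iii) is the condition $\alpha\ge1/(2\beta_0)$ of [15, Theorem 2.16], imposed only at the mean.

A *$\rho$-approximation algorithm* takes rational data and $\eta>0$ and returns $x\in S$ with $\Psi(x)\le\rho\Psi^*+\eta$. Its running time is polynomial in the input size and $\log(1/\eta)$.

**Assumption 2.** $S$ is a closed convex cone containing its dual cone $S^*$.

### 2.1 Mean–variance form of the NSDP

For a closed convex cone,
$$\|z_+\|^2=\max_{y\in S}\{2\langle z,y\rangle-\|y\|^2\}.\tag{3}$$
This function is convex with gradient $2z_+$. Its Bregman distance
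$$D(z',z):=\|z'_+\|^2+\|z_+\|^2-2\langle z_+,z'\rangle$$
lies between $0$ and $\|z'-z\|^2$.

Put $\bar q:=\alpha q(\mu_0)$, and split $x-\alpha F(x,\xi)=z(x)+X(x)$, where
$$z(x):=(I-\bar M)x-\bar q,\qquad X(x):=C(x)(\xi-\mu_0).$$
The matrix $C(x)$ is affine in $x$. By (2) and (3), $\Psi=g+h$ with
$$g(x):=x^\top Hx+2\bar q^\top x+\|z(x)_+\|^2=2\alpha f_\alpha(x,\mu_0),$$
$$h(x):=\sup_{P\in\mathscr P}\mathbb E_P\|(z(x)+X(x))_+\|^2-\|z(x)_+\|^2.$$
The function $g$ is convex, differentiable, and nonnegative on $S$. We also define the convex quadratic function
$$\operatorname{var}(x):=\operatorname{tr}\big(C(x)\Sigma C(x)^\top\big).$$

**Lemma 2.1.** *Suppose that Assumptions 1 and 2 hold. Then $\Psi$ is convex and attains its minimum on $S$. For every $P\in\mathscr P$ and $|\lambda|\ge1$,*
$$\lambda^2h(x)\ge\mathbb E_P\|(z(x)+\lambda X(x))_+\|^2-\|z(x)_+\|^2.\tag{4}$$
*Moreover,*
$$\tfrac12\operatorname{var}(x)\le h(x)\le\operatorname{var}(x).\tag{5}$$

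*Proof.* Replace $\xi$ by $\mu_0+\lambda(\xi-\mu_0)$ with probability $\lambda^{-2}$, and by $\mu_0$ otherwise. The new distribution belongs to $\mathscr P$, which gives (4).

Take $P$ with covariance $\Sigma$ and let $\lambda\to\pm\infty$ in (4). Then $h(x)\ge\mathbb E\|(\pm X)_+\|^2$. Moreau's decomposition and $S^*\subset S$ give $\|X_+\|^2+\|(-X)_+\|^2\ge\|X\|^2$. This proves the lower bound in (5). The upper bound follows from $h=\sup_P\mathbb E_PD(z+X,z)$.

The function $\Psi$ is a finite supremum value of a family of convex functions, so it is convex and continuous. Taking $y=x/2$ in (2) gives
$$\Psi(x)\ge g(x)\ge\tfrac14\|x\|^2+\bar q^\top x\quad\forall x\in S,\tag{6}$$
so the minimum is attained. ∎

Let $S=\mathbb R^n_+$. Problem (NSDP′) of [15] minimizes the expectation of a quadratic majorant of
$$\frac\alpha2\|F(x,\xi)-\mu\|^2+\langle\mu,x\rangle$$
over $x$ and a multiplier $\mu\ge0$. This function is itself quadratic in $\xi$. Taking its expectation and minimizing over $\mu$ shows that (NSDP′) is, up to the factor $2\alpha$,
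$$\min_{x\in S}\ g(x)+\operatorname{var}(x).\tag{7}$$
By (5), both its value and its solution are within the factor 2. The next example shows that the solution can be this far from optimal.

**Example 1.** Let $S=\mathbb R^3_+$, $\alpha=1$, $m=1$, $\mu_0=0$, $\Sigma=\sigma^2$, and
$$F(x,\xi)=(x_1-1+\xi,\ \ x_2+Lx_3-\xi,\ \ x_3-Lx_2).$$
Here $H=I$ and $\operatorname{var}$ is constant. Thus (7), with any weight on the variance, returns the EV solution $\hat x=(1,0,0)$. The centered distribution on $\{1,-\sigma^2\}$ gives
$$\Psi(\hat x)\ge\mathbb E[(1-\xi)_+^2+\xi_+^2]-1=\sigma^2+\frac{\sigma^2}{1+\sigma^2}.$$
At $x'=(1,0,1/L)$ we have $g(x')=L^{-2}$ and $h(x')=\sup_P\mathbb E_P(1-\xi)^2-1=\sigma^2$. With $L=\sigma^{-2}$ and $\sigma\to0$, the ratio $\Psi(\hat x)/\Psi(x')$ tends to 2. ∎

### 2.2 Comparison of two feasible points

Choose $\omega,w>0$ and $\lambda\ge1$, and put
$$\rho:=\omega+2w,\quad\tau:=\frac\omega{\lambda^2},\quad\beta:=\frac{2\omega}\lambda,\quad b:=\frac{4w}\beta,\quad c:=b-\frac{b^2}{4w},$$
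$$G_0(x):=\rho\nabla g(x)+\frac b2\nabla\operatorname{var}(x).$$
For $x,x'\in S$, write $d:=x'-x$. Let $z,X$ and $z',X'$ denote $z(\cdot),X(\cdot)$ at $x$ and $x'$, respectively.

**Lemma 2.2.** *Suppose that Assumptions 1 and 2 hold and that $\tau+\beta^2/(4w)\le1$. Let $P\in\mathscr P$ have covariance $\Sigma$. Let $V$ be a square-integrable function of $\xi$ with $z_++V\in S$, and put $\bar V:=\mathbb EV$. Then*
$$\rho\Psi(x')-\langle G_0(x),d\rangle\ge\rho g(x)+\mathbb E\big[2\langle V,X\rangle-\|V\|^2\big]+\mathcal R,\tag{8}$$
*where*
$$\mathcal R:=c\operatorname{var}(x)+\frac{\beta^2}{4w}\|\bar V\|^2+2\tau\langle z'-z_+,\bar V\rangle+(\rho-\tau)D(z',z)+\rho\,d^\top Hd.$$

*Proof.* We treat the three terms of $\rho\Psi(x')=\rho g(x')+\omega h(x')+2wh(x')$ separately. First,
$$g(x')=g(x)+\langle\nabla g(x),d\rangle+d^\top Hd+D(z',z).$$
Second, apply (4) at $x'$ and insert $y=z_++V$ in (3). Since $\mathbb EX'=0$,
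$$\omega h(x')\ge\beta\,\mathbb E\langle V,X'\rangle-\tau\,\mathbb E\|V\|^2+2\tau\langle z'-z_+,\bar V\rangle-\tau D(z',z).$$
Third, put $U:=bX-\beta(V-\bar V)$. By (5) and $b\beta=4w$,
$$\begin{aligned}2wh(x')&\ge w\,\mathbb E\|X'\|^2\ge\mathbb E\langle U,X'\rangle-\frac1{4w}\mathbb E\|U\|^2\\&=b\,\mathbb E\langle X,X'\rangle-\beta\,\mathbb E\langle V,X'\rangle-\frac{b^2}{4w}\operatorname{var}(x)+2\mathbb E\langle V,X\rangle-\frac{\beta^2}{4w}\big(\mathbb E\|V\|^2-\|\bar V\|^2\big).\end{aligned}$$
Finally, $\mathbb E\langle X,X'\rangle=\operatorname{var}(x)+\frac12\langle\nabla\operatorname{var}(x),d\rangle$. Adding the three terms gives (8). ∎

### 2.3 Two approximation models

The first model applies when
$$\|\bar M-5I\|\le2\sqrt5,\qquad\text{equivalently}\qquad(I-\bar M)^\top(I-\bar M)\preceq4H.\tag{9}$$
For a symmetric $\bar M$, this holds when the eigenvalues lie in $[0.53,9.47]$. With the choice $\alpha=1/\beta_0$ used in the experiments of [15], where $\beta_0$ is the modulus of strong monotonicity, it covers symmetric mean matrices of condition number at most 9. It also covers nonsymmetric ones with $\|M(\mu_0)\|\le\sqrt5\,\beta_0$.

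**Theorem 2.3.** *Suppose that Assumptions 1 and 2 and condition (9) hold. Put $G:=\rho_0\nabla\big(g+(2-\sqrt2)\operatorname{var}\big)$. Then, with $\rho=\rho_0$,*
$$\Psi(x)\le\rho\,\Psi(x')+\langle G(x),x-x'\rangle\quad\forall x,x'\in S.\tag{10}$$
*In particular, every solution $x$ of the convex program*
$$\min_{x\in S}\ g(x)+(2-\sqrt2)\operatorname{var}(x)\tag{11}$$
*satisfies $\Psi(x)\le\rho_0\Psi^*$.*

*Proof.* Take $\omega=(1+\sqrt2)/4$, $w=\omega/\sqrt2$ and $\lambda=2\omega$. Then
$$\rho=\rho_0,\quad\beta=1,\quad\tau=\sqrt2-1,\quad\frac1{4w}=1-\tau,\quad c=0,\quad G_0=G.$$
Fix $P$ with covariance $\Sigma$, and put
$$V:=(z+X)_+-z_+,\qquad h_P:=\mathbb E\|(z+X)_+\|^2-\|z_+\|^2.$$
The point $z_++V$ attains the maximum in (3) at $z+X$. Hence
$$\mathbb E\big[2\langle V,X\rangle-\|V\|^2\big]=h_P+2\langle z_-,\bar V\rangle.$$
The projection inequality gives $\langle z_-,\bar V\rangle\ge0$. Since $z'-z_+=(z'-z)-z_-$ and $\tau<1$, the right-hand side of (8) is at least
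$$g(x)+h_P+(1-\tau)\|\bar V\|^2+2\tau\langle z'-z,\bar V\rangle+\rho_0\,d^\top Hd.$$
The last three terms sum to at least
$$\rho_0\,d^\top Hd-\frac{\tau^2}{1-\tau}\|(I-\bar M)d\|^2.$$
This is nonnegative by (9), because $\tau^2/(1-\tau)=1-1/\sqrt2<\rho_0/4$. Taking the supremum over $P$ gives (10). A solution of (11) satisfies $\langle G(x),x-x'\rangle\le0$ for all $x'\in S$, which proves the last assertion. ∎

For the orthant, (11) is the NSDP of [15] with $\Sigma$ replaced by $(2-\sqrt2)\Sigma$.

Without (9), Example 1 shows that no weight on the variance improves the factor 2. We therefore add a term that rewards slack in the noisy constraints. Let $S=\mathbb R^n_+$. Let $\sigma_i^2$ be the $i$th diagonal entry of $C(x)\Sigma C(x)^\top$, and put $s_i:=(z_i(x))_-$. Define $u_i(x)\ge0$ by
$$4u_i^2+\tfrac{23}2s_iu_i=\sigma_i^2.\tag{12}$$
With 4 in place of $23/2$, this would be Scarf's bound [23] on $\mathbb E(X_i-s_i)_+$.

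**Theorem 2.4.** *Suppose that Assumption 1 holds and that $S=\mathbb R^n_+$. Then (10) holds with $\rho=8/5$ and*
$$G(x):=\frac85\nabla g(x)+\frac{23}{24}\nabla\operatorname{var}(x)+\frac{480}{529}(I-\bar M)^\top u(x).$$
*In particular, every solution of the deterministic complementarity problem*
$$x\ge0,\qquad G(x)\ge0,\qquad\langle G(x),x\rangle=0$$
*satisfies $\Psi(x)\le\frac85\Psi^*$.*

*Proof.* Take $\omega=3/5$, $w=1/2$ and $\lambda=23/20$. Then
$$\tau=\frac{240}{529},\quad\beta=\frac{24}{23},\quad b=\frac{23}{12},\quad c=\frac{23}{288},\quad\tau+\frac{\beta^2}{4w}=\frac{528}{529},$$
and $G=G_0+2\tau(I-\bar M)^\top u$. Fix $P$ with covariance $\Sigma$, and define
$$V_i:=\begin{cases}\max\{X_i,-z_i\}&\text{if }z_i\ge0,\\X_i-\sqrt{2s_iX_i-s_i^2}&\text{if }z_i<0\text{ and }X_i\ge s_i,\\0&\text{otherwise.}\end{cases}$$
Then $z_++V\ge0$. The identity $2V_iX_i-V_i^2=X_i^2-(X_i-V_i)^2$ shows that
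$$\mathbb E[2V_iX_i-V_i^2]=\mathbb E(z_i+X_i)_+^2-(z_i)_+^2.\tag{13}$$

First, we show that $0\le\bar V_i\le u_i$. If $z_i\ge0$, then $X_i\le V_i\le(X_i)_+$, and $\mathbb E(X_i)_+\le\sigma_i/2=u_i$.

If $z_i<0$, then $V_i\ge0$, and $X_i=s_i+\sqrt{2s_iV_i}+V_i$ whenever $V_i>0$. For $t\ge0$, the arithmetic–geometric mean inequality gives
$$(X_i+t)^2\ge V_i\big(\sqrt{2s_i}+2\sqrt{s_i+t}\big)^2\ge V_i\big((6+4\sqrt2)s_i+4t\big).$$
Take expectations with $t=2\bar V_i$. We obtain $\sigma_i^2\ge4\bar V_i^2+(6+4\sqrt2)s_i\bar V_i$. Since $6+4\sqrt2>23/2$, it follows that $\bar V_i\le u_i$.

Next, by (8) and (13), it suffices to prove $\mathcal R-2\tau\langle u,z'-z\rangle\ge0$. Discard the nonnegative terms involving $\|\bar V\|^2$ and $H$, and put $\delta_i:=z_i'-(z_i)_+$. We have $z_i'-z_i=\delta_i+s_i$ and $D(z_i',z_i)\ge(\delta_i)_+^2$. Thus coordinate $i$ contributes at least
$$c\sigma_i^2-2\tau s_iu_i-2\tau(u_i-\bar V_i)\delta_i+(\rho-\tau)(\delta_i)_+^2\ \ge\ c\sigma_i^2-2\tau s_iu_i-\frac{\tau^2}{\rho-\tau}u_i^2.$$
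This is nonnegative by (12), because
$$\tfrac{23}2c=\tfrac{529}{576}>2\tau\qquad\text{and}\qquad4c>\tfrac14>\frac{\tau^2}{\rho-\tau}.$$
Taking the supremum over $P$ gives (10). ∎

The next argument is the accuracy-certificate method of Nemirovski, Onn and Rothblum [18].

**Corollary 2.5.** *For SLCPs satisfying Assumption 1, (DRERM) has an $8/5$-approximation algorithm. Under (9), it has a $\rho_0$-approximation algorithm.*

*Proof.* By (5) and (6), a minimizer of $\Psi$ lies in a box $B\subset\mathbb R^n_+$ of polynomial encoding length. On $B$, $\|G\|$ has an upper bound $\Theta$ of polynomial encoding length.

Run the ellipsoid method on $B$, using the cut $\langle G(x^k),x'-x^k\rangle\le0$ at each center $x^k\in B$. If $G(x^k)=0$, return $x^k$. Suppose that some $x'\in B$ satisfies $\langle G(x^k),x^k-x'\rangle>\eta/2$ for all $k$. Then all points of $B$ within distance $\eta/(2\Theta)$ of $x'$ survive every cut. The decrease of volume excludes this after polynomially many steps.

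Linear programming duality then gives convex weights $p_k$ with
$$\sum_kp_k\langle G(x^k),x^k-x'\rangle\le\eta/2\quad\forall x'\in B.$$
By (10) and convexity, $\Psi(\sum_kp_kx^k)\le\rho\Psi^*+\eta/2$. Rounding $G$ to polynomially many digits costs at most a further $\eta/2$. ∎

**Remark 1.** For the Delage–Ye set on $\mathbb R^m$ with $\gamma_1>0$, the guarantees hold after multiplication by $(1+\sqrt{2\gamma_1/\gamma_2})^2$. Indeed, each distribution in that set is a translate of a member of $\mathscr P$ by a vector $\nu$ with
$$\|C(x)\nu\|^2\le\frac{\gamma_1}{\gamma_2}\operatorname{var}(x)\le\frac{2\gamma_1}{\gamma_2}\Psi(x).$$
As a function of $\alpha F$, $2\alpha f_\alpha$ is nonnegative with a 2-Lipschitz gradient, so its square root is 1-Lipschitz. Minkowski's inequality gives the claim.

## 3. Hardness of approximation

We first encode satisfiability by random labelings whose second moments can be computed without a satisfying assignment. We then convert these moments into a covariance matrix. Finally, we combine several such matrices in one SLCP. The auxiliary parameters of this section are independent of those in Section 2.

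We use three known results.

- **Gap coloring [21].** For some $\delta_0>0$, a polynomial-time map sends Boolean formulas to simple graphs with the following property. A satisfiable formula gives a 3-colorable graph. For an unsatisfiable formula, every 3-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic.
- **Parallel repetition [22].** If a two-player one-round game has value at most $1-\delta$, its $r$-fold repetition has value at most $2^{-\gamma r}$. Here $\gamma>0$ depends only on $\delta$ and the sizes of the answer sets.
- **Bonami's lemma [19, Chapter 9].** A polynomial $p$ of degree at most $k$ in independent uniform signs satisfies $\mathbb Ep^4\le9^k(\mathbb Ep^2)^2$.

### 3.1 Labelings with known second moments

For a finite set $\mathcal V$, we identify a labeling $\ell:\mathcal V\to\{1,\dots,R\}$ with the vector $a\in(\mathbb R^R)^{\mathcal V}$ whose block $a_v$ is the $\ell(v)$th unit vector. The symbol $\mathbb E_v$ denotes the uniform average over $\mathcal V$.

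**Lemma 3.1.** *For every $s>0$, there are an integer $R$ and a polynomial-time algorithm with the following property. From a formula $\varphi$, it computes a set $\mathcal V$, a rational subspace $W\subset(\mathbb R^R)^{\mathcal V}$, and a rational matrix $\Gamma_0$ with diagonal entries $1/R$, such that:*

*(i) If $\varphi$ is satisfiable, there is a random labeling $a\in W$ with uniformly distributed labels and $\mathbb E[aa^\top]=\Gamma_0$.*

*(ii) If $\varphi$ is unsatisfiable, then $\mathbb E_v\|a_v\|_\infty\le s\,(\mathbb E_v\|a_v\|^2)^{1/2}$ for every $a\in W$.*

*Proof.* Take the gap coloring graph of $\varphi$ and orient its edges. Introduce the following variables, called *cells*. Each vertex $u$ has three shares $x_{u,1},x_{u,2},x_{u,3}\in\mathbb F_3$. Each edge $e$ has a sign $t_e\in\{\pm1\}$ and values $d_{e,1},d_{e,2},d_{e,3}\in\mathbb F_3$. An edge $e=(u,u')$ carries four constraints:
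$$A_{e,i}:\ d_{e,i}=t_e(x_{u,i}-x_{u',i})\quad(i=1,2,3),\qquad B_e:\ d_{e,1}+d_{e,2}+d_{e,3}\ne0.$$
Let $\mathcal V_1$ be the set of constraints. Each has 18 satisfying assignments, which serve as its labels.

For a cell $\kappa$ of $v$, let $\pi_{v\kappa}a_v$ be the vector obtained by summing the entries of $a_v$ over labels with the same value of $\kappa$. Define
$$W_1:=\{a:\ \pi_{v\kappa}a_v=\pi_{v'\kappa}a_{v'}\text{ whenever }v,v'\text{ contain }\kappa\}.$$
For a constant $r$ chosen below, put $\mathcal V:=\mathcal V_1^r$, $R:=18^r$ and $W:=W_1^{\otimes r}$.

First, we prove (i). Randomly permute the colors of a proper coloring. Independently for each vertex, choose its shares uniformly subject to their sum being its color. Choose independent uniform signs, and define $d_{e,i}$ by $A_{e,i}$. The resulting labeling belongs to $W_1$. The joint law of any two labels is explicit:

- Two labels on the same edge are functions of $(x_u,x_{u'},t_e)$. This triple is uniform subject to $\sum_ix_{u,i}\ne\sum_ix_{u',i}$.
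- Two constraints of type $A$ on different edges involve at most two shares of any vertex. The distinct shares and signs involved are therefore independent and uniform.
- The label of $B_e$ is uniform and independent of any label on another edge $e'$. Indeed, $e$ has an endpoint outside $e'$. Given the coloring and the cells of the constraints on $e'$, the vector $x_u-x_{u'}$ is uniform subject to a prescribed nonzero sum. The sign $t_e$ randomizes that sum.

Each label is uniform. These rules define a matrix $\Gamma_1$ from the graph alone. The tensor product of $r$ independent labelings proves (i) with $\Gamma_0:=\Gamma_1^{\otimes r}$.

Next, we prove (ii), using the inner product $\langle a,a'\rangle:=\mathbb E_v\langle a_v,a'_v\rangle$. Draw $v\in\mathcal V_1$ uniformly and a cell $\kappa$ of $v$ uniformly. Let $v'$ be an independent copy of $v$ conditional on $\kappa$. Define a self-adjoint operator $K$ by
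$$\begin{aligned}\langle a,Ka\rangle&=\langle a,a\rangle-\tfrac1{20}\mathbb E\|\pi_{v\kappa}a_v-\pi_{v'\kappa}a_{v'}\|^2\\&=\langle a,a\rangle-\tfrac1{10}\mathbb E\|\pi_{v\kappa}a_v\|^2+\tfrac1{10}\mathbb E\langle\pi_{v\kappa}a_v,\pi_{v'\kappa}a_{v'}\rangle.\end{aligned}\tag{14}$$
The first line shows that $K$ fixes $W_1$ pointwise. The last term of the second line is nonnegative, and $\|\pi_{v\kappa}a_v\|^2\le9\|a_v\|^2$. Hence $K\succeq O$.

Consider a game in which two players receive constraints $v,v'$ and answer with labels. The referee uses one of three tests:

- With probability $8/10$, $v'=v$ is uniform and the labels must be equal.
- With probability $1/10$, $v'=v$ is uniform and all answers are accepted.
- With probability $1/10$, $(v,\kappa,v')$ is drawn as above and the labels must agree on $\kappa$.

The second player is also told the test and, in the third test, the cell.

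In the third test, $v$ and $v'$ are independent given $\kappa$. The second player therefore does best by fixing one value for each cell. Color each vertex by the sum of these values over its shares. On a monochromatic edge, the fixed values violate one of the four constraints. There the first player disagrees with them on one of at most four cells. Thus the game has value at most $1-\delta_0/160$.

The first two terms in the second line of (14) give the coefficient $0.9/|\mathcal V_1|$ to equal labels of one constraint. They give coefficients of absolute value at most $0.1/|\mathcal V_1|$ to distinct labels of one constraint. Consequently, the absolute value of the coefficient of $a_v(\ell)a'_{v'}(\ell')$ in $\langle a,Ka'\rangle$ is at most the probability that the constraints are $(v,v')$ and the answers $(\ell,\ell')$ would be accepted.

Given $a\in W$, choose signed unit vectors $e_v$ with $\langle e_v,a_v\rangle=\|a_v\|_\infty$. Their positions define a strategy for both players in the repeated game. Multiplying the coefficient bounds gives $\langle e,K^{\otimes r}e\rangle\le2^{-\gamma r}$. By the Cauchy–Schwarz inequality,
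$$\mathbb E_v\|a_v\|_\infty=\langle e,K^{\otimes r}a\rangle\le2^{-\gamma r/2}\langle a,a\rangle^{1/2}.$$
A sufficiently large $r$ proves (ii). ∎

### 3.2 Nearly nonnegative and balanced vectors

Lemma 3.1(ii) gives no information about vectors whose norm is concentrated on a few blocks. The next construction uses random signs to balance those vectors as well.

**Proposition 3.2.** *For every $\varepsilon>0$, a polynomial-time algorithm maps a formula $\varphi$ to a rational matrix $\Gamma\succeq O$ of trace one, such that:*

*(i) If $\varphi$ is satisfiable, some random vector $Y$ satisfies $\mathbb E[YY^\top]=\Gamma$ and $\mathbb E\|Y_+\|^2\ge1-\varepsilon$.*

*(ii) If $\varphi$ is unsatisfiable, every $y$ in the range of $\Gamma$ satisfies $\|y_+\|^2\le(\frac12+\varepsilon)\|y\|^2$.*

*Proof.* We choose large integers $k$ and $L$, and then apply Lemma 3.1 with a small $s$. Let $\chi\in\mathbb R^R$ have independent entries, equal to $L$ with probability $1/(L^2+1)$ and to $-1/L$ otherwise. Each entry has mean zero and variance one, and its negative part has second moment $1/(L^2+1)$.

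Coordinates are indexed by independent choices of
$$j\in\{1,\dots,k\},\qquad\mathbf v=(v_1,\dots,v_k)\in\mathcal V^k,\qquad\sigma_1,\dots,\sigma_k\in\{\pm1\}^R,\qquad\chi,$$
where $j$, $\mathbf v$ and the $\sigma_i$ are uniform. We repeat coordinates so that this distribution becomes the uniform one.

Below, $J$ ranges over the subsets of $\{1,\dots,k\}$ with $|J|\ge k/3$. A tensor $T_J\in W^{\otimes J}$ has blocks $T_J(v_J)\in(\mathbb R^R)^{\otimes J}$, where $v_J:=(v_i)_{i\in J}$. Let $\mathcal Y$ be the subspace of all vectors of the form
$$y(j,\mathbf v,\sigma,\chi)=\sum_{J\ni j}\Big\langle T_J(v_J),\ \chi\otimes\bigotimes_{i\in J\setminus\{j\}}\sigma_i\Big\rangle,\tag{15}$$
where $\chi$ occupies position $j$.

First, suppose that $\varphi$ is satisfiable. Take independent labelings $a^1,\dots,a^k$ from Lemma 3.1(i), with labels $\ell_1,\dots,\ell_k$, and put $T_J:=\bigotimes_{i\in J}a^i$. Without the restriction on $|J|$, the sum (15) would equal
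$$\chi_{\ell_j(v_j)}\prod_{i\ne j}\big(1+\sigma_{i,\ell_i(v_i)}\big).$$
The negative part of this vector carries the fraction $1/(L^2+1)$ of its squared norm. The terms for different subsets are orthogonal and have equal norms. Hence the omitted terms carry a fraction that tends to zero as $k\to\infty$. For large $k$ and $L$, we obtain $\|y_+\|^2\ge(1-\varepsilon)\|y\|^2$.

The matrix $\mathbb E[yy^\top]$ depends only on the first two moments of the labelings, so it can be computed from $\Gamma_0$. For an arbitrary formula, the algorithm computes the matrix by the same rule. It checks that the matrix is nonzero, positive semidefinite, and has range in $\mathcal Y$. If so, it divides the matrix by its trace and outputs it. Otherwise $\varphi$ is unsatisfiable, and it outputs $\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, which satisfies (ii). This proves (i).

Next, suppose that $\varphi$ is unsatisfiable, and take any $y\in\mathcal Y$. Define
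$$m(\mathbf v):=\sum_J\|T_J(v_J)\|^2,\qquad m_j(\mathbf v):=\sum_{J\ni j}\|T_J(v_J)\|^2,\qquad\beta_j(\mathbf v):=\mathbb E_{\sigma,\chi}\big[y\,|y|\big].$$
Orthogonality gives $\mathbb E_{\sigma,\chi}[y^2]=m_j$. Moreover, $\sum_jm_j\ge km/3$. Since $2y_+^2=y^2+y|y|$, it suffices to prove
$$\sum_j\mathbb E|\beta_j|\le2\varepsilon\sum_j\mathbb Em_j.\tag{16}$$

Let $\bar m_i$ be the average of $m_i$ over $v_i$, with the other entries of $\mathbf v$ fixed. Call $i$ *heavy* at $\mathbf v$ if $m_i>4k^3\bar m_i$, and *light* otherwise. Given the other entries, $i$ is heavy with probability at most $1/(4k^3)$. The function $m-m_i$ does not depend on $v_i$. Therefore
$$\mathbb E\big[\mathbf 1_{i\text{ heavy}}(m-m_i)\big]\le\frac{\mathbb Em}{4k^3}.\tag{17}$$

*Points with a heavy index.* Let $i$ be the first heavy index at $\mathbf v$. We have $|\beta_i|\le m$. For $j\ne i$, let $y'$ consist of the terms of (15) with $i\in J$. It is odd in $\sigma_i$, and $y-y'$ has second moment at most $m-m_i$. The inequality
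$$\big|\,y|y|-y'|y'|\,\big|\le|y-y'|\,(|y|+|y'|)$$
gives $|\beta_j|\le2\sqrt{m(m-m_i)}$. By (17) and the Cauchy–Schwarz inequality, the contribution of these points to the left-hand side of (16) is at most
$$\mathbb Em+2k\sqrt{\mathbb Em\cdot\frac{k\,\mathbb Em}{4k^3}}=2\,\mathbb Em\le\frac6k\sum_j\mathbb Em_j.$$

*Points with no heavy index.* Fix $j$ and all $v_i$ with $i\ne j$. For each $\sigma$, formula (15) reads $y=\langle a_{v_j},\chi\rangle$ for some $a\in W$. We have $\mathbb E_\sigma\|a_{v_j}\|^2=m_j$.

By Lindeberg's central limit theorem and boundedness of fourth moments, there is $\delta>0$, depending only on $\varepsilon$ and $L$, such that $\|a_{v_j}\|_\infty\le\delta\|a_{v_j}\|$ implies $|\mathbb E_\chi[y|y|]|\le\varepsilon\|a_{v_j}\|^2$. In all cases, therefore,
$$\big|\mathbb E_\chi[y|y|]\big|\le\varepsilon\|a_{v_j}\|^2+\delta^{-1}\|a_{v_j}\|_\infty\|a_{v_j}\|.$$
Bonami's lemma, applied to each entry and combined with Minkowski's inequality, gives $\mathbb E_\sigma\|a_{v_j}\|^4\le9^km_j^2$. Average over $v_j$ and $\sigma$. Hölder's inequality and Lemma 3.1(ii) yield
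$$\begin{aligned}\mathbb E\big[\mathbf 1_{j\text{ light}}\|a_{v_j}\|_\infty\|a_{v_j}\|\big]&\le\big(\mathbb E\|a_{v_j}\|_\infty\big)^{2/3}\big(\mathbb E[\mathbf 1_{j\text{ light}}\|a_{v_j}\|^4]\big)^{1/3}\\&\le\big(s\,\bar m_j^{1/2}\big)^{2/3}\big(4k^39^k\bar m_j^2\big)^{1/3}=(4k^39^ks^2)^{1/3}\bar m_j.\end{aligned}$$

Combining the two cases gives (16) with $2\varepsilon$ replaced by
$$\frac6k+\varepsilon+\delta^{-1}(4k^39^ks^2)^{1/3}.$$
This is at most $2\varepsilon$ when $k\ge12/\varepsilon$ and $s$ is sufficiently small. ∎

We will use the following observation. Suppose that $\zeta$ has second-moment matrix $\Sigma$ and an arbitrary mean. Multiplying $\zeta$ by an independent scalar distributed as an entry of $\chi$ makes it centered and preserves $\Sigma$. Letting $L\to\infty$ shows that, for $\mu_0=0$ and every matrix $A$,
$$\sup_{P\in\mathscr P}\mathbb E_P\|(A\xi)_+\|^2\ge\mathbb E\|(A\zeta)_+\|^2.\tag{18}$$

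**Corollary 3.3.** *Unless P = NP, the value $\Psi^*$ cannot be estimated in polynomial time within any factor below 2, even for SLCPs satisfying Assumption 1 with $\bar M=I$.*

*Proof.* Take $F(x,\xi)=x-\xi$, $\alpha=1$, $\mu_0=0$ and $\Sigma=\Gamma$. Then $\Psi^*=\sup_P\mathbb E_P\|\xi_+\|^2$. If $\varphi$ is satisfiable, (18) gives $\Psi^*\ge1-\varepsilon$. Otherwise $\Psi^*\le\frac12+\varepsilon$, because $\xi$ lies in the range of $\Gamma$ almost surely. ∎

These instances have the optimal solution $x=0$, so they give no lower bound for computing solutions.

### 3.3 Hardness of computing a solution

The next lemma is a special case of results in [1, 3, 20]. We include the short proof.

**Lemma 3.4.** *Fix $N\ge2$. Suppose that a polynomial-time procedure takes $N$ formulas and returns one of them. Suppose that the returned formula is satisfiable whenever exactly one input formula is unsatisfiable. Then P = NP.*

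*Proof.* Given $\varphi$, branch on its variables one at a time. Maintain a list of restrictions of $\varphi$ that contains a satisfiable member if $\varphi$ is satisfiable.

While the list has at least $N$ members, choose $\psi_1,\dots,\psi_N$ from it. Apply the procedure to the formulas $\varphi_t:=\bigvee_{t'\ne t}\psi_{t'}$, and delete $\psi_t$ if $\varphi_t$ is returned. If one of the chosen members is satisfiable, at most one $\varphi_t$ is unsatisfiable. The returned formula is then satisfiable, so a satisfiable member remains. The list never exceeds $2N$ members, and after the last variable it decides $\varphi$. ∎

**Theorem 3.5.** *Let $\rho<\rho_0$. Unless P = NP, (DRERM) for SLCPs satisfying Assumption 1 has no $\rho$-approximation algorithm. This holds even when $\alpha=1$, $M(\mu_0)=I$, $q(\mu_0)=0$, and $M(\xi)-I$ is skew-symmetric for all $\xi$.*

*Proof.* The function $(1+\theta)^2/(1+\theta^2)^2$ equals $\rho_0$ at $\theta=\sqrt2-1$. Choose a rational $\theta\in(0,1)$ and an integer $N\ge2$ such that, with $\Lambda:=1+\theta^2$,
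$$\Big(1-\frac1N\Big)^2\frac{(1+\theta)^2}{\Lambda^2}>\rho.\tag{19}$$
We turn a $\rho$-approximation algorithm into the procedure of Lemma 3.4.

*The candidates.* Given $\varphi_1,\dots,\varphi_N$, let $\Gamma_1,\dots,\Gamma_N$ be their matrices from Proposition 3.2. Gaussian elimination gives rational decompositions $\Gamma_t=\sum_kp_{tk}o_{tk}o_{tk}^\top$ with $p_{tk}>0$. Put
$$\Gamma_t':=\sum_kp_{tk}|o_{tk}|\,|o_{tk}|^\top,\qquad\hat\Sigma:=\bigotimes_{t=1}^N(\Gamma_t\oplus\Gamma_t').$$
Each $\Gamma'_t$ has trace one. On each tensor factor, consider the linear maps $\Pi(o,e):=o$ and $T(o,e):=o+\theta e$. Define
$$A_t:=T\otimes\cdots\otimes T\otimes\Pi\otimes T\otimes\cdots\otimes T,$$
with $\Pi$ in position $t$. For $x\in\mathbb R^N_+$, let
$$\Phi(x):=\sup\,\mathbb E\Big\|\Big(\sum_tx_tA_t\zeta\Big)_+\Big\|^2,$$
where $\zeta$ ranges over centered vectors with covariance at most $\hat\Sigma$.

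Suppose that $\varphi_j$ is the only unsatisfiable formula, and let $\mathbf e_j$ be the $j$th unit vector.

*Upper bound at $\mathbf e_j$.* Every admissible $\zeta$ lies in the range of $\hat\Sigma$ almost surely. Thus each fiber of $A_j\zeta$ in direction $j$ lies in the range of $\Gamma_j$. Proposition 3.2(ii) gives
$$\Phi(\mathbf e_j)\le(\tfrac12+\varepsilon)\operatorname{tr}(A_j\hat\Sigma A_j^\top)=(\tfrac12+\varepsilon)\Lambda^{N-1}.\tag{20}$$

*Lower bound away from $\mathbf e_j$.* Put $p_t:=\sum_kp_{tk}$. Let $\tilde O_t$ take each value $\pm\sqrt{p_t}\,o_{tk}$ with probability $p_{tk}/(2p_t)$. We define independent pairs $(O_t,E_t)$ as follows:

- For $t=j$, take $(\tilde O_j,|\tilde O_j|)$.
- For $t\ne j$, take $(\sqrt2\,Y_t,0)$ or $(0,\sqrt2\,|\tilde O_t|)$ with equal probabilities, where $Y_t$ comes from Proposition 3.2(i).

In both cases the second-moment matrix is $\Gamma_t\oplus\Gamma_t'$. Hence $\zeta:=\bigotimes_t(O_t,E_t)$ has second-moment matrix $\hat\Sigma$.

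Put $U_t:=(O_t+\theta E_t)_+$, $n_t:=\mathbb E\|U_t\|^2$, and $Z:=\bigotimes_tU_t\ge0$. Since $U_j=(1+\theta)(O_j)_+$,
$$n_j=\tfrac12(1+\theta)^2,\qquad\mathbb E\langle O_j,U_j\rangle\ge0.$$
For $t\ne j$,
$$\Lambda-\varepsilon\le n_t\le\Lambda,\qquad\mathbb E\langle O_t,U_t\rangle=\mathbb E\|(Y_t)_+\|^2\ge1-\varepsilon.$$
Independence gives
$$\mathbb E\|Z\|^2=\prod_tn_t,\qquad\mathbb E\langle A_t\zeta,Z\rangle=\frac{\mathbb E\langle O_t,U_t\rangle}{n_t}\,\mathbb E\|Z\|^2.$$
Because $Z\ge0$, every random vector $X$ satisfies $\mathbb E\langle X,Z\rangle\le(\mathbb E\|X_+\|^2\,\mathbb E\|Z\|^2)^{1/2}$. Together with (18), this yields
$$\Phi(x)\ge\Big(\sum_{t\ne j}x_t\Big)^2\,\frac{(1-\varepsilon)^2}{\Lambda^2}\cdot\frac{(1+\theta)^2}2\,(\Lambda-\varepsilon)^{N-1}.\tag{21}$$

*The complementarity problem.* Let $L$ be a large integer. Take $\xi=(\zeta,\zeta_0)$ with $\zeta_0$ scalar, $\mu_0=0$, $\Sigma=\hat\Sigma\oplus1$, and $\alpha=1$. Let $B(\xi)$ be the matrix whose $t$th column is $(LA_t\zeta,\,L^2\zeta_0)$. For nonnegative variables $(x,y)$, define
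$$F(x,y,\xi):=\begin{pmatrix}I&B(\xi)^\top\\-B(\xi)&I\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}+(0,\dots,0,L^2\zeta_0)^\top.$$
This instance has the stated form. Here $z\equiv0$ and $g=\|x\|^2+\|y\|^2$. The block of $X$ corresponding to $y$ is
$$\Big(L\sum_tx_tA_t\zeta,\ \ L^2\Big(\sum_tx_t-1\Big)\zeta_0\Big).$$
Consequently,
$$\Psi(x,y)\ge\max\Big\{L^2\Phi(x),\ \frac{L^4}2\Big(\sum_tx_t-1\Big)^2\Big\},\qquad\Psi^*\le\Psi(\mathbf e_j,0)=1+L^2\Phi(\mathbf e_j).\tag{22}$$

Run the algorithm with $\eta=1$, and let $(x,y)$ be its output. By (20) and (22), $\sum_tx_t\ge1-O(1/L)$, where the constant depends only on $\rho$, $\theta$ and $N$.

Suppose that $x_j$ is a smallest entry of $x$. Then $\sum_{t\ne j}x_t\ge(1-1/N)\sum_tx_t$. Combine (20)–(22) and divide by $L^2\Lambda^{N-1}/2$. We obtain
$$\Big(1-\frac1N\Big)^2\frac{(1+\theta)^2}{\Lambda^2}\le\rho+O(\varepsilon+1/L).$$
For suitable constants $\varepsilon$ and $L$, this contradicts (19). Thus a smallest entry of $x$ identifies a satisfiable formula. Since $N$ is constant, the construction has polynomial size, and Lemma 3.4 applies. ∎

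The instances of Theorem 3.5 satisfy (9). They also satisfy the stronger assumption of [15] that $M(\xi)$ is uniformly positive definite. Finally, we show that a constant factor cannot be obtained over the general polyhedra considered there.

**Proposition 3.6.** *Unless P = NP, (DRERM) under Assumption 1 has no $\rho$-approximation algorithm for any constant $\rho$ when $S$ ranges over products of unit simplices.*

*Proof.* Apply Lemma 3.1, with a small rational $s$, to two formulas. If one of the matrices $\Gamma_0$ is not positive semidefinite with range in its subspace $W$, that formula is unsatisfiable, and we replace the matrix by zero. Let $\xi=(a^1,a^2)$ and $\mu_0=0$, and let $\Sigma$ be the direct sum of the two matrices.

The variable $x=(u,y)\in\mathbb R^n$ consists of a point $u$ of the unit simplex in $\mathbb R^2$ and points $y^k_v$ of the unit simplex in $\mathbb R^{R+1}$. Put
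$$\mathcal L(u,y):=\sum_{k=1}^2u_k\,\mathbb E_v\langle y_v^k,(a_v^k,0)\rangle,\qquad F:=(\nabla_u\mathcal L,-\nabla_y\mathcal L)+\frac x\alpha,\qquad\alpha:=\frac ns.$$
Then $\bar M=I$ and
$$f_\alpha(x,\xi)=\max_{x'=(u',y')\in S}\Big\{\mathcal L(u,y')-\mathcal L(u',y)+\frac{\|x\|^2-\|x'\|^2}{2\alpha}\Big\}.$$
The last term has absolute value at most $s/2$.

Suppose that only the first formula is satisfiable. Let $a^1$ be its random labeling times a uniform sign, and let $a^2=0$. Taking $u'=u$ and using $\mathbb E\mathcal L(u,y)=0$ gives $\mathbb Ef_\alpha\ge(u_1-s)/2$.

On the other hand, take $u=(0,1)$ and let every $y_v^k$ be the last vertex of its simplex. At this point Lemma 3.1(ii) gives $\sup_P\mathbb E_Pf_\alpha\le3s/2$.

A $\rho$-approximation algorithm with $\eta=1$ therefore returns $u_1\le(3\rho+2)s$, which is below $1/2$ for small $s$. By symmetry, the smaller entry of $u$ identifies the satisfiable formula. Lemma 3.4 with $N=2$ completes the proof. ∎

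## 4. Concluding remarks

We have shown that, unless P = NP, solutions of the DRERM can be approximated strictly better than its optimal value for SLCPs satisfying Assumption 1. Under the conditioning bound (9), the best polynomial-time factor is exactly $(3+2\sqrt2)/4$. It is attained by the model of [15] after the covariance is multiplied by $2-\sqrt2$. The modified objective no longer bounds the worst-case residual from above.

Without (9), we have not determined the threshold. Unless P = NP, it lies between $(3+2\sqrt2)/4$ and $8/5$, and the latter constant has not been optimized. For an uncertain mean we have only the perturbation bound of Remark 1. Bounded supports are not covered, because inequality (4) rescales distributions and may move them outside the support.
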